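\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Worst-Case Settling Time of Rotational Workload Partition in Unknown Annular Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of $N$ agents can share the workload of an annular region by rotating each partition bar at a speed proportional to the workload difference across it. This law converges exponentially, but its known rate is proportional to the minimum of the angular workload density, so it gives no guarantee when the density is unknown. This paper asks how slow the worst environment is. Over all initial partitions and all positive continuous angular densities of total workload $M$, the worst-case time to reduce the relative standard deviation of the workloads to $\epsilon\le1/2$ with gain $\kappa$ is shown to be
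\[
\frac{N}{\kappa M}\left(\frac{\pi N}{8}\ln\min\Big\{N,\frac1\epsilon\Big\}+\frac{\pi\beta}{2\epsilon}+O(N)\right),
\]
where $\beta=1$ for even $N$ and $\beta=\sqrt{1-N^{-2}}$ for odd $N$. Densities concentrating at two antipodal points produce both terms. The corresponding formula is obtained when one bar is held fixed, and the gap between the largest and smallest workloads is shown to have a settling time of the same order. Finally, under a speed limit $v$ on the bars, a gain schedule depending only on $N$, $M$ and $v$ settles in time $O((N+\ln(1/\epsilon))/v)$. This order is optimal among common gain schedules fixed in advance.
\end{abstract}

Keywords: coverage control, multi-agent systems, equitable partition, settling time

\section{Introduction}

Mobile robots that monitor a large region usually divide it into subregions and take charge of one each~\cite{cor04}. If no robot is to be overloaded, these subregions should carry equal workloads. Distributed laws that achieve this have been built on generalized Voronoi diagrams~\cite{cort10,pav11} and on moving partition bars~\cite{auto13}. Since the workload is rarely known before deployment, a mission planner needs a bound on the balancing time that does not depend on how the workload is distributed.

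For annular regions, Zhai and Fan~\cite{zf22} proposed a very simple law (see also~\cite{zfz23}): each radial bar rotates toward its heavier side, at a speed proportional to the workload difference. They proved exponential convergence, and they used the law with one bar held fixed as the inner loop of a circular search for the best equitable partition. The approach has since been extended to moving reference points~\cite{zl25}, surfaces with holes~\cite{fz26} and sliding bars~\cite{z26}. However, the explicit rates in~\cite{zf22,z26} are proportional to the smallest workload density that a bar can meet. One narrow or nearly empty sector makes them arbitrarily small. On a line, Leonard and Olshevsky~\cite{lo13} obtained linear workload dynamics by sending each agent to the weighted median between its neighbors. Their bounds count update rounds, and a round may involve a long move. To our knowledge, no density-independent settling time is available for the rotational law.

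This paper therefore asks which environment is the slowest for the rotational law, and how slow it is. Only the total workload is fixed, and the angular density is an arbitrary positive continuous function. The contributions are the following.
\begin{enumerate}
\item The worst-case settling time of the standard deviation of the workloads is determined with sharp constants in both leading terms, with and without a fixed bar.
\item The gap between the largest and smallest workloads is shown to have a settling time of the same order. Both constants are sharp when one bar is fixed. Otherwise one is sharp and the other is determined within a factor of $8$.
\item For known team size and total workload, a gain-doubling algorithm balances the workload under a speed limit in time linear in the team size and logarithmic in the accuracy. It is order-optimal among common gain schedules fixed in advance.
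\end{enumerate}
The proofs rest on the fact that all bars share one circle, which limits the total distance over which they can range. Two classical tools are used to exploit it: the $1/t$ estimate of Br\'ezis for convex gradient flows~\cite{bre73}, and Sturm's method of following sign changes, known for parabolic equations~\cite{ang88} and tridiagonal systems~\cite{smi84}.

Section~\ref{sec:prob} states the problem, and Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:cas} evaluates the bounds for a small team, and Section~\ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:prob}

As in~\cite{zf22}, let $\Omega=\{(r,\theta)\mid r_{in}(\theta)\le r\le r_{out}(\theta)\}$, with continuous radii $0<r_{in}<r_{out}$, carry a workload density $\rho$. Put
\[
\omega(\theta)=\int_{r_{in}(\theta)}^{r_{out}(\theta)}\rho(r,\theta)r\,dr,\qquad F(\theta)=\int_0^\theta\omega(s)\,ds,\qquad M=F(2\pi).
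\]
We assume only that the angular density $\omega$ is continuous, positive and $2\pi$-periodic. Every such $\omega$ occurs in every such region, with $\rho=2\omega/(r_{out}^2-r_{in}^2)$.

Let $N\ge2$ and $I_N=\{1,\dots,N\}$. The phases of the bars are lifted to the real line, so that $\varphi_{k+N}=\varphi_k+2\pi$ for $k\in\mathbb Z$, and initially $\varphi_k<\varphi_{k+1}$. Agent $k$ has workload $m_k=F(\varphi_{k+1})-F(\varphi_k)$, and the mean workload is $\bar m=M/N$. The partition dynamics is
\begin{equation}\label{sys}
\dot\varphi_k=\kappa(m_k-m_{k-1}).
\end{equation}
In the \emph{free mode}, every bar obeys (\ref{sys}). In the \emph{anchored mode}, which is the one used by the circular search of~\cite{zf22}, $\varphi_1$ is constant and the other bars obey (\ref{sys}). To treat the modes together, set
\[
\nu=2\ \text{ in the free mode},\qquad \nu=1\ \text{ in the anchored mode}.
\]
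The imbalance is measured by
\[
\sigma=\frac1{\bar m}\Big(\frac1N\sum_{i=1}^N(m_i-\bar m)^2\Big)^{1/2},\qquad
D=\frac{\max_im_i-\min_im_i}{\bar m}.
\]
The Lyapunov function of~\cite{zf22} is $N\bar m^2\sigma^2/2$.

Replacing $\omega$ by $\omega/\bar m$ and $t$ by $\kappa\bar mt$, we assume $\kappa=\bar m=1$ and $M=N$ unless stated otherwise. These normalized times become physical times on multiplication by $N/(\kappa M)$. The problem is to determine
\begin{equation}\label{worst}
T_\sigma(\epsilon)=\sup_{\omega,\,\varphi(0)}\inf\{t\ge0\mid\sigma(t)\le\epsilon\}
\end{equation}
and the analogous quantity $T_D(\epsilon)$.

Write $a=\lfloor N/2\rfloor$, $b=N-a$ and $\beta=2\sqrt{ab}/N$. Any $N$ numbers in an interval of length $d$ have standard deviation at most $\beta d/2$, because the variance is convex and is maximal when $a$ numbers lie at one end and $b$ at the other. In particular,
\begin{equation}\label{sd}
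\sigma\le\beta D/2,\qquad T_D(\epsilon)\ge T_\sigma(\beta\epsilon/2).
\end{equation}

\section{Main Results}\label{sec:main}

We first prove the lemmas behind the upper bounds and then construct the slow environments. Together they give Theorem~\ref{main}, which is then applied to bars with limited speed.

Define $e_k=m_k-1$ and $g_k=F(\varphi_k)-k$. Both sequences are $N$-periodic, and $e_k=g_{k+1}-g_k$. Let $e=(e_1,\dots,e_N)$ and $G=\max_kg_k-\min_kg_k$. Let $R_k$ be the length of the interval $\varphi_k([0,\infty))$, and let $R=\sum_{k=1}^NR_k$. Every statement below may be applied to a trajectory restarted at a later time, and restarting does not increase $R$.

\begin{lemma}\label{basic}
The bars keep their order. The quantities $\max_im_i$, $-\min_im_i$ and $\sigma$ are nonincreasing, and every $g_k(t)$ lies in $[\min g(0),\max g(0)]$. Moreover,
\[
G\le\min\{N\sigma/2,\,N\},\qquad R_k\le2\pi,\qquad R\le2\pi\lceil G(0)\rceil .
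\]
\end{lemma}

\begin{proof}
Let $\gamma_k=\omega(\varphi_k)$ for a moving bar and $\gamma_k=0$ for the anchored bar. Then
\[
\dot m_k=\gamma_{k+1}(m_{k+1}-m_k)+\gamma_k(m_{k-1}-m_k),\qquad
\dot g_k=\gamma_k(g_{k+1}-2g_k+g_{k-1}).
\]
The maximum principle gives the claims on the extreme values of $m$ and $g$. In particular, the workloads stay positive. As in~\cite{zf22}, $\frac{d}{dt}\|e\|^2=-2\sum_k\gamma_k(m_k-m_{k-1})^2\le0$.

Each difference $g_k-g_l$ is a partial sum of the $e_i$. Since $\sum_ie_i=0$ and $e_i>-1$, it follows that $G\le\frac12\sum_i|e_i|\le\min\{N\sigma/2,N\}$.

The bound $R_k\le2\pi$ is clear in the anchored mode. In the free mode it holds because the mean of $\varphi_k,\dots,\varphi_{k+N-1}$ is conserved and lies in $[\varphi_k,\varphi_k+2\pi]$. Finally, let $c=\min g(0)$ and $n=\lceil G(0)\rceil$. Then $F(\varphi_k)\in[k+c,k+c+n]$ at all times. Since $F^{-1}(u+N)=F^{-1}(u)+2\pi$,
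\[
R\le\sum_{k=1}^N\big(F^{-1}(k+c+n)-F^{-1}(k+c)\big)=2\pi n.\qedhere
\]
\end{proof}

The dissipation of $\|e\|^2$ involves the density at the bars. The next proof uses a Lyapunov function whose dissipation does not.

\begin{lemma}\label{energy}
For $0<\epsilon\le2$,
\[
T_\sigma(\epsilon)\le\frac{\pi N}{2\nu^2}\Big(\ln\frac2\epsilon+\frac12\Big)+\frac{2\pi}{\nu\epsilon}.
\]
\end{lemma}

\begin{proof}
The equitable partitions are $\varphi^c_k=F^{-1}(k+c)$ with $c\in\mathbb R$. Define
\[
W_c=\sum_{k=1}^N\int_{\varphi_k^c}^{\varphi_k}\big(F(\theta)-k-c\big)\,d\theta ,
\]
in which every term is nonnegative. Choose the constant $c^*$ so that $\sum_{k=1}^N(\varphi_k^{c^*}-\varphi_k)=0$ in the free mode, and $\varphi_1^{c^*}=\varphi_1$ in the anchored mode. Put $W=W_{c^*}$. In the anchored mode $g_1=c^*$, so in both modes
\begin{equation}\label{diss}
\dot W=\sum_{k=1}^N(g_k-c^*)(e_k-e_{k-1})=-\|e\|^2=-N\sigma^2.
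\end{equation}

Suppose that $|g_k-c|\le\Delta$ for all $k$. Let $\Lambda(\theta)$ be the set of $k\in\mathbb Z$ for which $\theta$ lies strictly between $\varphi_k^c$ and $\varphi_k$. By periodicity,
\[
W_c=\int_0^{2\pi}\sum_{k\in\Lambda(\theta)}|F(\theta)-k-c|\,d\theta .
\]
The relations $\varphi_k^c<\theta<\varphi_k$ and $\varphi_l<\theta<\varphi_l^c$ are incompatible, since they imply both $k<l$ and $l<k$. Hence the numbers $F(\theta)-k-c$, $k\in\Lambda(\theta)$, have a common sign. They differ by nonzero integers and have modulus at most $\Delta$. Therefore
\begin{equation}\label{count}
W_c\le2\pi\sum_{n\ge0}\max\{\Delta-n,0\}\le2\pi(\Delta+\Delta^2/2).
\end{equation}

Define $y\ge0$ by $W=2\pi(y+y^2/2)$. We claim that $y\le G/\nu$. In the anchored mode, apply (\ref{count}) with $c=c^*$ and $\Delta=G$. In the free mode, $\partial_cW_c=\sum_k(\varphi_k^c-\varphi_k)$ is increasing in $c$ and vanishes at $c^*$, so $W\le W_c$ for all $c$. Now apply (\ref{count}) with $c=(\max g+\min g)/2$ and $\Delta=G/2$.

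Lemma~\ref{basic} thus gives $y\le N\sigma/(2\nu)$ and $y\le N/\nu$. Put $y_\epsilon=N\epsilon/(2\nu)$. As long as $\sigma>\epsilon$, (\ref{diss}) yields
\[
2\pi(1+y)\dot y\le-\frac{4\nu^2}{N}\max\{y,y_\epsilon\}^2 .
\]
This can last for a time of at most
\[
\frac{\pi N}{2\nu^2}\int_0^{N/\nu}\frac{(1+y)\,dy}{\max\{y,y_\epsilon\}^2}
\le\frac{\pi N}{2\nu^2}\Big(\frac2{y_\epsilon}+\frac12+\ln\frac2\epsilon\Big),
\]
which is the stated bound.
\end{proof}

The coefficient of $1/\epsilon$ in Lemma~\ref{energy} is not optimal. To improve it, we adapt the estimate of Br\'ezis~\cite{bre73}.

\begin{lemma}\label{tail}
For all $t>0$, $t\sigma(t)\le\beta R/(2\nu)$.
\end{lemma}

\begin{proof}
Put $\psi_k=\varphi_k-\varphi_k^{c^*}$. The preceding proof shows that $\sigma\to0$ and $W\to0$. Hence $\psi_k\to0$, and so $|\psi_k(0)|\le R_k$.

Let $w\in\mathbb R^N$ have zero sum and satisfy $w_k-w_{k-1}=\psi_k$ for $2\le k\le N$. In the free mode $w_1-w_N=\psi_1$ also holds, so any two entries are joined by two disjoint arcs of the cycle. In both modes it follows that $\max w(0)-\min w(0)\le R/\nu$.

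The vectors $\dot w$ and $e$ have zero sum and the same increments, so $\dot w=e$. Summation by parts and the monotonicity of $F$ give $w^Te=-\sum_k(g_k-c^*)\psi_k\le-W$. With (\ref{diss}) and Lemma~\ref{basic}, this yields
\[
\frac{d}{dt}\Big(\frac{t^2}2\|e\|^2+tW+\frac12\|w\|^2\Big)\le t\|e\|^2+W-t\|e\|^2-W=0.
\]
Thus $t\sigma(t)\le\|w(0)\|/\sqrt N$. The right side is the standard deviation of the entries of $w(0)$, which is at most $\beta R/(2\nu)$.
\end{proof}

Passing from $\sigma$ to $D$ by a comparison of norms would lose a factor of order $\sqrt N$. Instead, we trace an overload backward in time in such a way that it always crosses a given bar at the same angle.

\begin{defn}
A \emph{high relay} of level $h$ on $[0,t]$ is a step function $j:[0,t]\to\mathbb Z$, with finitely many jumps of size $\pm1$, together with angles $\theta_k$, $k\in\mathbb Z$, such that:\\
1) $m_{j(s)}(s)\ge h$ for all $s$;\\
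2) $\varphi_k(s)=\theta_k$ whenever $j$ jumps between $k-1$ and $k$ at time $s$.\\
A \emph{low relay} is defined in the same way with $m_{j(s)}(s)\le h$.
\end{defn}

\begin{lemma}\label{relay}
Let $i\in I_N$ and $h\ne1$. If $m_i(t)>h$ (respectively $m_i(t)<h$), there is a high (respectively low) relay of level $h$ on $[0,t]$ with
\[
j(t)=i,\qquad |j(0)-i|\le1+\frac{G(0)}{|h-1|}.
\]
In the anchored mode it takes values in $I_N$.
\end{lemma}

\begin{proof}
Suppose $m_i(t)>h$. Put $\zeta_k=F(\varphi_k)-kh-c$ and $\theta_k=F^{-1}(kh+c)$, with a constant $c$ to be chosen. Then
\begin{equation}\label{zeta}
\zeta_{k+1}-\zeta_k=m_k-h,\qquad\dot\zeta_k=\gamma_k(\zeta_{k+1}-2\zeta_k+\zeta_{k-1}).
\end{equation}
The inequalities $\zeta_i(t)<0<\zeta_{i+1}(t)$ hold for an open interval of values of $c$. By Sard's theorem for $C^1$ functions of one variable, $c$ can be chosen there so that all zeros of all $\zeta_k$ in $[0,t]$ are simple and interior. Each $\zeta_k$ then has finitely many zeros, and it has none if bar $k$ is anchored. Since $\zeta_k=g_k-k(h-1)-c$, Lemma~\ref{basic} shows that the indices for which a zero occurs differ by at most $G(0)/|h-1|$. So there are finitely many zeros in total.

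Start from $j=i$ at time $t$, and go backward while $\zeta_j<0<\zeta_{j+1}$. Let $s$ be the first time met at which one of these two functions vanishes.

If $\zeta_j(s)=0$, then $\dot\zeta_j(s)<0$. As $\zeta_{j+1}(s)\ge0$, (\ref{zeta}) gives $\zeta_{j-1}(s)<0$. Thus $\zeta_{j-1}<0<\zeta_j$ just before $s$, and we continue with $j-1$. Otherwise $\zeta_j(s)<0=\zeta_{j+1}(s)$ and $\dot\zeta_{j+1}(s)>0$, which gives $\zeta_{j+2}(s)>0$. Thus $\zeta_{j+1}<0<\zeta_{j+2}$ just before $s$, and we continue with $j+1$.

The construction reaches time $0$ in finitely many steps and produces a high relay. The relay crosses bar $k$ only at zeros of $\zeta_k$, which gives the remaining claims. For a low relay, replace $\zeta$ by $-\zeta$.
\end{proof}

\begin{lemma}\label{gap}
For all $t>0$,
\[
tD(t)\le\nu^2R,\qquad\max_im_i(t)\le\max\big\{2,\,8\sqrt{N/t}\big\}.
\]
\end{lemma}

\begin{proof}
Let $j$ be a relay from Lemma~\ref{relay}, and let $l$ be any index, taken in $I_N$ in the anchored mode. With $\chi_k(s)=\mathbf 1_{k\le j(s)}-\mathbf 1_{k\le l}$, equation (\ref{sys}) gives $m_{j(s)}-m_l=\sum_k\chi_k\dot\varphi_k$. By the definition of a relay, $\chi_k(\varphi_k-\theta_k)$ is continuous in time. Hence
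\[
\int_0^t\chi_k\dot\varphi_k\,ds=\big[\chi_k(\varphi_k-\theta_k)\big]_0^t .
\]
This has modulus at most $R_k$. Indeed, that is clear if $\chi_k(0)=\chi_k(t)$. Otherwise one of these two values is zero, and $\varphi_k$ takes the value $\theta_k$ at some time. The expression vanishes if both values are zero. Writing $k_-$ and $k_+$ for the least and greatest of $i$, $j(0)$ and $l$, we obtain
\begin{equation}\label{hull}
\Big|\int_0^t(m_{j(s)}-m_l)\,ds\Big|\le\sum_{k_-<k\le k_+}R_k .
\end{equation}

\emph{First bound, free mode.} The function $H=\max_i|e_i|$ is nonincreasing. Suppose first that $H(t)>H(0)/2$. Choose $i$ with $|e_i(t)|=H(t)$, and choose $h$ strictly between $1$ and $m_i(t)$ with $|h-1|>H(0)/2$. Since $G(0)\le NH(0)/2$, the relay satisfies $|j(0)-i|<N+1$. So $i$ and $j(0)$ lie in a block of $N+1$ consecutive integers, and the right side of (\ref{hull}) is at most $R$ for every $l$ in this block. Averaging over $N$ consecutive such $l$ gives $t|h-1|\le R$. Letting $h\to m_i(t)$ gives $tH(t)\le R$.

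By restarting, it follows that for every $\delta>0$ the time interval on which $\delta\le H<2\delta$ has length at most $R/\delta$. For any $t$ with $H(t)>0$, summing over $\delta=2^nH(t)$, $n\ge0$, gives $tH(t)\le2R$. Thus $tD(t)\le4R$.

\emph{First bound, anchored mode.} Assume $D(t)>0$ and take
\[
\min_im_i(t)<h'<1<h<\max_im_i(t).
\]
Let $j$ be a high relay of level $h$ with angles $\theta_k$, and $j'$ a low relay of level $h'$ with angles $\theta_k'$. At any time, both one-sided values of $j$ have workload at least $h$, and both one-sided values of $j'$ have workload at most $h'$. So the relays never meet or exchange order. Suppose $j'<j$; the other case is symmetric. Define
\[
P_k(s)=\begin{cases}\theta_k',&k\le j'(s),\\ \varphi_k(s),&j'(s)<k\le j(s),\\ \theta_k,&k>j(s).\end{cases}
\]
Each $P_k$ is continuous, and it is either constant or takes only values taken by $\varphi_k$. Hence $|P_k(t)-P_k(0)|\le R_k$. Away from the jumps, $\sum_{k=2}^N\dot P_k=m_j-m_{j'}\ge h-h'$. Integration gives $t(h-h')\le R$, and therefore $tD(t)\le R$.

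\emph{Second bound.} Let $2\le h<m_i(t)$, so that $h<N$, and put $p=\lceil2N/h\rceil\le N$. Among $p$ consecutive indices of $I_N$ that include $i$, some $l$ satisfies $\int_0^tm_l\,ds\le Nt/p\le ht/2$. Applying (\ref{hull}) to a high relay of level $h$, with $R_k\le2\pi$ and $G(0)\le N$, gives
\[
\frac{ht}2\le2\pi\Big(1+\frac N{h-1}+p-1\Big)\le\frac{10\pi N}h .
\]
Thus $h^2\le20\pi N/t<64N/t$, and the claim follows on letting $h\to m_i(t)$.
\end{proof}

The slow environments consist of two hot spots separated by almost empty arcs. Initially most agents share one of the two spots.

\begin{prop}\label{slow}
Let $0<x<b$ and $\ell=2\pi/\nu$, and let $K$ be an integer with $0\le\nu K\le a-1$. Put
\[
d_j=\frac{N(x+\nu j)}{(a-\nu j)(b+\nu j)},\qquad t^*=\sum_{j=0}^K\frac\ell{d_j},
\]
and divide $[0,t^*]$ into consecutive stages $j=K,\dots,0$ of lengths $\ell/d_j$. There are positive continuous densities and initial partitions, indexed by $\eta>0$, for which the following hold as $\eta\to0$.\\
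1) The trajectories converge uniformly on $[0,t^*]$ to a motion in which, for each $j$, some bar has velocity $-d_j$ throughout stage $j$.\\
2) $\liminf\sigma(t)\ge x/\sqrt{ab}$ for every $t<t^*$.
\end{prop}

\begin{proof}
Put $A=a+x$ and $B=b-x$. Let $\Gamma$ be the staircase through $(0,0)$, $(0,A)$, $(\ell,A)$, $(\ell,N)$ and $(2\pi,N)$, extended by translations by $(2\pi,N)$. It represents point workloads $A$ at angle $0$ and $B$ at angle $\ell$.

We first define the limit motion. In stage $j$, put $n=a-\nu j$ and $f=1+(\nu-1)j$, and let $s$ be the time since the stage began. Set
\[
\tilde\varphi_k=\begin{cases}-(\nu-1)(\ell-d_js),&k=f,\\0,&f<k<f+n,\\ \ell-d_js,&k=f+n,\\ \ell,&f+n<k<f+N.\end{cases}
\]
Set $\tilde m_k=A/n$ for $f\le k<f+n$ and $\tilde m_k=B/(N-n)$ for $f+n\le k<f+N$. Extend these by $\tilde\varphi_{k+N}=\tilde\varphi_k+2\pi$ and $\tilde m_{k+N}=\tilde m_k$. Define $\tilde u$ by $\tilde u_f=0$ and $\tilde u_{k+1}-\tilde u_k=\tilde m_k$.

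Every point $(\tilde\varphi_k,\tilde u_k)$ lies on $\Gamma$, and the phases at the end of each stage equal those at the start of the next. Since $A/n-B/(N-n)=d_j$, each moving bar satisfies $\dot{\tilde\varphi}_k=\tilde m_k-\tilde m_{k-1}$ within every stage. In the anchored mode, $\tilde\varphi_1=\tilde u_1=0$.

Now take a positive continuous periodic $\omega$ of total workload $N$, with workload at least $A-\eta$ on $[0,\eta]$ and at least $B-\eta$ on $[\ell-\eta,\ell]$. Every point of $\Gamma$ is then within $O(\eta)$ of the graph of $F$. Take strictly ordered initial phases within $\eta$ of $\tilde\varphi(0)$, with $\varphi_1=0$ in the anchored mode. By Lemma~\ref{basic}, $\varphi_k$ and $F(\varphi_k)$ are bounded uniformly in $\eta$ for $k\in I_N$. Comparing $(\varphi_k,F(\varphi_k))$ with a point of the increasing graph of $F$ near $(\tilde\varphi_k,\tilde u_k)$ gives
\[
(\varphi_k-\tilde\varphi_k)\big(F(\varphi_k)-\tilde u_k\big)\ge-O(\eta).
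\]
Let $z_k(t)=\int_0^t(m_k-\tilde m_k)\,ds$. For a moving bar, $z_k-z_{k-1}=\varphi_k-\tilde\varphi_k+O(\eta)$. For the anchored bar, $F(\varphi_1)-\tilde u_1=0$. Summation by parts therefore yields
\[
\frac{d}{dt}\frac{\|z\|^2}2=-\sum_{k=1}^N(z_k-z_{k-1})\big(F(\varphi_k)-\tilde u_k\big)\le O(\eta).
\]
So $z\to0$ uniformly on $[0,t^*]$, which proves Claim 1).

In the last stage, $\tilde m_k-1$ equals $x/a$ for $a$ agents and $-x/b$ for $b$ agents. For $t<t^*$ in this stage, the monotonicity of $\sigma$ gives
\[
\sigma(t)\ge\frac{1}{\sqrt N\,(t^*-t)}\Big\|\int_t^{t^*}e\,ds\Big\|\longrightarrow\frac x{\sqrt{ab}} .
\]
Claim 2) for earlier times follows by monotonicity.
\end{proof}

For $0<\epsilon<1$, take $K=\lfloor(a-1)/\nu\rfloor$ and let $x$ decrease to $\epsilon\sqrt{ab}$. Claim 2) gives
\begin{equation}\label{lower}
T_\sigma(\epsilon)\ge\frac{2\pi}{\nu N}\sum_{j=0}^{K}\frac{(a-\nu j)(b+\nu j)}{\epsilon\sqrt{ab}+\nu j},
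\end{equation}
where the term $j=0$ contributes exactly $\pi\beta/(\nu\epsilon)$.

\begin{theorem}\label{main}
Let $N\ge2$, $0<\epsilon\le1/2$ and $L=\ln\min\{N,1/\epsilon\}$. In the free mode ($\nu=2$) and the anchored mode ($\nu=1$), the normalized worst-case settling times over all positive continuous angular densities and all initial partitions satisfy
\begin{equation}\label{Ts}
\Big|T_\sigma(\epsilon)-\frac{\pi NL}{2\nu^2}-\frac{\pi\beta}{\nu\epsilon}\Big|\le6N
\end{equation}
and
\begin{equation}\label{TD}
\frac{2\pi}{\nu\epsilon}-6N\le T_D(\epsilon)-\frac{\pi NL}{2\nu^2}\le\frac{2\pi\nu^2}{\epsilon}+19N .
\end{equation}
\end{theorem}

\begin{proof}
Put $\epsilon_1=\max\{\epsilon,2/N\}$ and $t_1=T_\sigma(\epsilon_1)$. Lemma~\ref{energy} gives
\[
t_1\le\frac{\pi N}{2\nu^2}\Big(L+\ln2+\frac12\Big)+\pi N\le\frac{\pi NL}{2\nu^2}+6N .
\]
Restart any trajectory at $t_1$. By Lemma~\ref{basic} it has $R\le2\pi\lceil N\epsilon_1/2\rceil$. If $\epsilon\ge2/N$, then $T_\sigma(\epsilon)=t_1$. If $\epsilon<2/N$, then $R\le2\pi$, and Lemma~\ref{tail} gives
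\begin{equation}\label{upper}
T_\sigma(\epsilon)\le T_\sigma(2/N)+\frac{\pi\beta}{\nu\epsilon}.
\end{equation}
In both cases $R\le2\pi+\pi N\epsilon$, so Lemma~\ref{gap} gives $T_D(\epsilon)\le t_1+2\pi\nu^2/\epsilon+4\pi N$. This proves both upper bounds.

For the lower bounds, put $x=\epsilon\sqrt{ab}$. If $1\le s\le a-1$, then $(a-s)(b+s)=ab-s(b-a+s)\ge ab-sa$. The terms with $j\ge1$ in (\ref{lower}) therefore contribute at least
\[
\frac{2\pi}{\nu N}\sum_{j=1}^K\Big(\frac{ab}{x+\nu j}-a\Big)\ge\frac{\pi N}{2\nu^2}\Big(\beta^2\ln\frac{x+\nu(K+1)}{x+\nu}-1\Big).
\]
Here $\nu(K+1)\ge a\ge N/3$ and $x+\nu\le\frac52Ne^{-L}$, so the logarithm is at least $L-\ln7.5$. Since $1-N^{-2}\le\beta^2\le1$ and $L/N^2<0.2$, the last bracket is at least $L-3.3$. Adding the term $j=0$ proves the lower bound in (\ref{Ts}). The lower bound in (\ref{TD}) follows from (\ref{sd}), because replacing $\epsilon$ by $\beta\epsilon/2$ does not decrease $L$.
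\end{proof}

\begin{remark}
As $\epsilon\to0$, the error $O(N)$ is negligible compared with $NL+1/\epsilon$, uniformly in $N$. Also, at least $a/(2\nu)$ summands in (\ref{lower}) have $\nu j\le a/2$, and each is at least $a/2$ when $\epsilon\le1/2$. Hence $T_D(\epsilon)\ge T_\sigma(\epsilon)\ge\pi N/72$, and both times are of order $NL+1/\epsilon$ throughout the range of the theorem.
\end{remark}

\begin{remark}
The term $1/\epsilon$ is consistent with the exponential convergence proved in~\cite{zf22}, because the slow density depends on $\epsilon$. It shows that, at constant gain, no exponential estimate holds uniformly over densities of given total workload, even for two agents.
\end{remark}

A larger gain shortens the settling time but makes the bars move faster. Return now to physical units and impose a speed limit $v>0$. A \emph{schedule} is a piecewise continuous gain $\kappa(t)\ge0$, common to all moving bars and fixed in advance. It is \emph{admissible} if $|\dot\varphi_k|\le v$ for every positive continuous angular density of total workload $M$ and every initial partition. Under a schedule, a trajectory is the normalized trajectory evaluated at $\tau(t)=\bar m\int_0^t\kappa(s)\,ds$.

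One agent may start with almost all the workload, so an admissible constant gain is at most $v/M$. Its settling time is then at least of order $(N^2L+N/\epsilon)/v$. The bounds on $D$ tell the agents when the gain can safely be raised. Define
\[
U(\delta)=\begin{cases}64N/\delta^2,&\delta\ge2,\\ 2N\ln(2/\delta)+16N+32/\delta,&0<\delta<2.\end{cases}
\]
Algorithm~\ref{alg} doubles the gain whenever the guaranteed bound on $D$ has been halved.

\begin{algorithm}[ht]
\caption{Gain-Doubling Partition Algorithm}\label{alg}
{\bf Initialize:} $N$, $M$, $v$ and a common starting time. Each moving bar proceeds as follows.
\begin{algorithmic}[1]
\For{$n=0,1,2,\dots$}
\State Set $\delta_n=2^{-n}N$ and $\kappa=2^nv/M$
\State Follow (\ref{sys}) for a time $\delta_nU(\delta_n/2)/v$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{speed}
Let $N\ge2$ and $0<\epsilon\le1/2$, and consider positive continuous angular densities of total workload $M$. In either mode the following hold.\\
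1) The schedule of Algorithm~\ref{alg} is admissible. For every density and initial partition, it achieves $D\le\epsilon$ by time $C(N+\ln(1/\epsilon))/v$, where $C$ is an absolute constant.\\
2) If an admissible schedule achieves $D\le\epsilon$ by time $T$ for every density and initial partition, then
\[
T\ge\frac1v\max\Big\{\frac{\pi N}6,\ \frac\pi2\log_2\frac1\epsilon\Big\}.
\]
\end{theorem}

\begin{proof}
For Claim 1), we first check that $T_D(\delta)\le U(\delta)$. For $\delta\ge2$, this follows from the second bound of Lemma~\ref{gap}. For $\delta<2$, restart at time $T_\sigma(\delta)$, after which $R\le2\pi+\pi N\delta$. Lemmas~\ref{energy} and~\ref{gap} give
\[
T_D(\delta)\le\frac{\pi N}2\Big(\ln\frac2\delta+\frac12\Big)+\frac{2\pi}\delta+\frac{8\pi}\delta+4\pi N\le U(\delta).
\]
Initially $D\le N=\delta_0$, and round $n$ has normalized duration $U(\delta_{n+1})$. Hence $D\le\delta_n$ throughout round $n$, and the speeds are at most $\kappa\bar m\delta_n=v$. Accuracy $\epsilon$ is reached by time
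\[
\frac2v\sum_{n\ge1,\ \delta_n>\epsilon/2}\delta_nU(\delta_n).
\]
The terms with $\delta_n\ge2$ sum to at most $64N$. Each remaining term equals $N\delta_n(2\ln(2/\delta_n)+16)+32$, and these sum to $O(N+\ln(1/\epsilon))$.

For Claim 2), suppose that a bar in a limit motion of Proposition~\ref{slow} is displaced by $\lambda$ over a normalized interval contained in $[0,\tau(T)]$. The approximating trajectories obey the speed limit, so the schedule spends physical time at least $\lambda/v$ in crossing that interval.

First take $x=\sqrt{ab}/2$ and $K=\lfloor(a-1)/\nu\rfloor$. Since $\sigma\le D/2\le1/4$ at time $T$, Proposition~\ref{slow} implies $t^*\le\tau(T)$. There are $K+1\ge N/6$ stages, and in each a bar is displaced by $\ell\ge\pi$. Thus $vT\ge\pi N/6$.

Next take $K=0$. As $x$ varies, $d_0=Nx/(ab)$ takes every value in $(0,2)$. For $d_0=2^{-n}$ with $n\ge0$, a bar is displaced by $\ell/2$ over $[2^{n-1}\ell,2^n\ell]$. By (\ref{sd}) and the term $j=0$ of (\ref{lower}), $\tau(T)\ge T_D(\epsilon)\ge\ell/\epsilon$. So at least $\log_2(1/\epsilon)$ of these non-overlapping intervals lie in $[0,\tau(T)]$. The schedule is the same for all densities, so their crossing times add up to give $vT\ge\frac\pi2\log_2(1/\epsilon)$.
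\end{proof}

\section{Case Studies}\label{sec:cas}

Consider $N=8$, the team size simulated in~\cite{zf22}. Table~\ref{tab} encloses the normalized worst-case time $T_\sigma(\epsilon)$. The lower values come from (\ref{lower}), and the upper values from (\ref{upper}) and Lemma~\ref{energy}. They are evaluations of these formulas, rounded outward, and involve no simulation. The anchored rows tell how long a round of the circular search must last for the workloads to be balanced in every environment.

\begin{table}[ht]
\centering
\begin{tabular}{llrr}
\toprule
Mode & $\epsilon$ & Lower bound & Upper bound\\
\midrule
Free & $10^{-2}$ & 159.3 & 177.8\\
Free & $10^{-3}$ & 1573.1 & 1591.5\\
Anchored & $10^{-2}$ & 331.9 & 371.8\\
Anchored & $10^{-3}$ & 3159.8 & 3199.2\\
\bottomrule
\end{tabular}
\caption{Bounds on $T_\sigma(\epsilon)$ for eight agents.}\label{tab}
\end{table}

For comparison, take the uniform density $\omega=N/(2\pi)$. The workload dynamics is then linear, and its slowest mode decays at rate $\frac{2N}{\pi}\sin^2\frac{\nu\pi}{2N}$. Since $\sigma(0)<\sqrt7$ for eight agents, the free mode reaches $\sigma\le10^{-2}$ before time $7.5$. The worst environment is more than twenty times slower, mainly because of the last stage of Proposition~\ref{slow}, in which a small workload difference must drive two bars across half of the circle.

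Large teams behave differently. For the uniform density, the time per factor $\mathrm e$ of accuracy is asymptotic to $2N/(\pi\nu^2)$, whereas the coefficient of $L$ in Theorem~\ref{main} is $\pi N/(2\nu^2)$. Thus, when $\epsilon\to0$ with $N\epsilon\ge1$, the worst environment is slower than the uniform one by a factor of only $\pi^2/4\approx2.47$ to leading order, each being started from its worst initial partition.

\section{Conclusions}\label{sec:con}

The rotational partition law balances the workload within a time that depends on the environment only through the total workload. For the standard deviation of the workloads, the worst-case time was determined up to a normalized error of $6N$, and two hot spots were shown to be extremal to this accuracy. Estimates for the largest workload gap then led to an order-optimal gain schedule under a speed limit. One constant remains open: in the free mode, the coefficient of $1/\epsilon$ in $T_D$ is only shown to lie between $\pi$ and $8\pi$. The analysis concerns the workloads in a static environment. Time-varying densities and the motion of the agents within their subregions are left for future work.

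\begin{thebibliography}{99}

\bibitem{cor04} J. Cort\'es, S. Mart\'inez, T. Karatas and F. Bullo, Coverage control for mobile sensing networks, \emph{IEEE Trans. Robot. Autom.} 20(2), 243--255, 2004.

\bibitem{cort10} J. Cort\'es, Coverage optimization and spatial load balancing by robotic sensor networks, \emph{IEEE Trans. Autom. Control} 55(3), 749--754, 2010.

\bibitem{pav11} M. Pavone, A. Arsie, E. Frazzoli and F. Bullo, Distributed algorithms for environment partitioning in mobile robotic networks, \emph{IEEE Trans. Autom. Control} 56(8), 1834--1848, 2011.

\bibitem{auto13} C. Zhai and Y. Hong, Decentralized sweep coverage algorithm for multi-agent systems with workload uncertainties, \emph{Automatica} 49(7), 2154--2159, 2013.

\bibitem{zf22} C. Zhai and P. Fan, Distributed coverage control of multi-agent systems with load balancing in non-convex environments, arXiv:2209.01532, 2022.

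\bibitem{zfz23} C. Zhai, P. Fan and H.-T. Zhang, Sectorial coverage control with load balancing in non-convex hollow environments, \emph{Automatica} 157, 111246, 2023.

\bibitem{zl25} C. Zhai and Y. Li, Distributed rotary coverage control of multi-agent systems in uncertain environments, arXiv:2512.17174, 2025.

\bibitem{fz26} X. Feng and C. Zhai, Distributed coverage control on poriferous surface via poly-annulus conformal mapping, arXiv:2601.13688, 2026.

\bibitem{z26} C. Zhai, Distributed circumferential coverage control in non-convex annulus environments, arXiv:2602.06472, 2026.

\bibitem{lo13} N. E. Leonard and A. Olshevsky, Nonuniform coverage control on the line, \emph{IEEE Trans. Autom. Control} 58(11), 2013; arXiv:1104.0457.

\bibitem{bre73} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{ang88} S. Angenent, The zero set of a solution of a parabolic equation, \emph{J. Reine Angew. Math.} 390, 79--96, 1988.

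\bibitem{smi84} J. Smillie, Competitive and cooperative tridiagonal systems of differential equations, \emph{SIAM J. Math. Anal.} 15(3), 530--534, 1984.

\end{thebibliography}

\end{document}
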